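# Which Contractive-Type Conditions Admit a Fixed-Point Algorithm? Quadratic Classes of Lipschitz Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider classes of uniformly Lipschitz self-mappings $T$ of an infinite-dimensional real Hilbert space that contain the constants and are defined by quadratic inequalities between $x-y$ and $Tx-Ty$. We determine when a deterministic algorithm that only evaluates $T$ can make $\|x-Tx\|$ small uniformly over the class, given a bound on the distance to a fixed point. If the class contains the firmly nonexpansive mappings, this is possible exactly when it contains no shear and no dilation $\lambda I$ with $\lambda>1$. For any of our classes, a uniform linear rate is possible exactly when it contains no $\lambda I$ with $\lambda\ge1$. In that case, if $e^{-g}$ is the optimal factor per evaluation for the affine members, an explicit recursion attains a factor $e^{-\gamma}$ on all members, with $\gamma\ge\frac12\tanh(g/2)^{8/3}$. Thus nonlinear problems are at most polynomially harder than affine ones. This fails if the inequalities are imposed only relative to the fixed point. As an application, we obtain a derivative-free method for Lipschitz $P_*(\kappa)$ complementarity problems whose number of evaluations is independent of the dimension and, for fixed $\kappa$, polynomial in the inverse accuracy.

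**Keywords:** contractive-type condition; oracle complexity; scaled relative graph; Green's function; forward-backward mapping; coordinate affine

## 1. Introduction

Let $H$ be a real Hilbert space, let $T:H\to H$, and put $R=I-T$. For $x,y\in H$ we always write
$$d=x-y,\qquad r=Rx-Ry .$$
Many contractive-type conditions have the form
$$a\|d\|^2+2b\langle d,r\rangle+c\|r\|^2\ge0\qquad\text{for all }x,y\in H. \tag{1}$$
For instance, $T$ is nonexpansive when $\|r\|^2\le2\langle d,r\rangle$, firmly nonexpansive when $\|r\|^2\le\langle d,r\rangle$, and pseudocontractive when $\langle d,r\rangle\ge0$.

Janngam and Wattanataweekul [1] proposed an inertial S-iteration for mappings that are nonexpansive along the edges of a graph. Their Theorem 2 applies it to the forward-backward mapping $T=J_{cA}(I-cB)$ with $B$ assumed only to be Lipschitz. Such a mapping need not be nonexpansive, and that statement needs a further hypothesis. Indeed, take $A=0$ and $Bx=ix$ on $\mathbb C$, with no inertia. Their iteration becomes $x_{n+1}=(1-ic)(1-i\alpha_n\beta_nc)x_n$, which diverges. Their LASSO application is not affected. The example raises a general question: for which conditions does some fixed-point algorithm work, and how much can it be accelerated?

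Answers are known for individual conditions. Halpern's iteration is optimal for nonexpansive mappings [2,3], and Ishikawa [4] treated Lipschitz pseudocontractions. Alacaoglu et al. [5] treated $L$-Lipschitz $R$ with $\langle d,r\rangle\ge-\rho\|r\|^2$ and $\rho L<1$. Diakonikolas [6] obtained complexity bounds under controlled expansion. For general Lipschitz self-mappings of a cube, Hirsch et al. [7] proved a lower bound exponential in the dimension.

For linear equations there is a general answer: the optimal rate is given by a Green's function of the spectral region; see Eiermann et al. [8]. Azizian et al. [9] and Shugart and Altschuler [10] used such spectral methods for games. These methods do not by themselves give global convergence for nonlinear mappings.

We treat all families of inequalities (1) that include a Lipschitz bound and are satisfied by the constants.

- If the firmly nonexpansive mappings are allowed, dilations and shears are the only obstructions to a dimension-free algorithm (Theorem 1).
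- The Green's function determines the optimal nonlinear rate of linear convergence up to a fixed power (Theorem 2).
- A bounded resolvent gives a polynomial rate, with an exponent within a factor $5/3$ of the best possible (Theorem 3).
- The passage from affine to nonlinear mappings fails for "quasi" versions of the conditions (Theorem 4).

To our knowledge, these results are new. Several tools are borrowed. We describe classes by the scaled relative graph of Ryu et al. [11]; see Pates [12] for its hyperbolic convexity. Our basic step is Campanato's nearness of operators [13]. Nested continuation was used for monotone equations by Gaponenko [14], and our recursion has the shape of a multigrid W-cycle. The lower bounds adapt Nemirovsky's resisting oracle [15] and Szegő's form of Markov's inequality [16]. The main new step is to space the continuation parameters evenly along a hyperbolic geodesic. The area theorem then shows that two recursive calls per level suffice.

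Section 2 contains definitions and lemmas. Section 3 gives the algorithm and the four theorems. Applications are in Section 4, and Section 5 states what remains open.

## 2. Preliminaries

We take $H$ to be infinite-dimensional. All our upper bounds hold in every real Hilbert space, with the same constants.

**Definition 1.** Fix a family of inequalities (1) that is satisfied by the constant mappings and includes $\|r\|^2\le L^2\|d\|^2$ for some $L$. The set $\mathcal C$ of all $T:H\to H$ satisfying this family is called a *quadratic class*.

**Definition 2.** An *$N$-step algorithm* evaluates $T$ at $N$ points and then outputs a point $\hat x$. Each of these points may be any deterministic function of the previous answers. Put
$$E_N(\mathcal C)=\inf_{\text{algorithms}}\ \sup\ \|\hat x-T\hat x\|,$$
where the supremum is over all $T\in\mathcal C$ having a fixed point $x^*$ with $\|x^*\|\le1$. Put
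$$\gamma(\mathcal C)=\liminf_{N\to\infty}\Big(-\frac1N\log E_N(\mathcal C)\Big).$$
The same quantities for the affine members of $\mathcal C$ are denoted by $E_N^{\rm aff}(\mathcal C)$ and $\gamma^{\rm aff}(\mathcal C)$.

Translation and scaling reduce any starting point and distance bound to this normalization.

**Definition 3.** A *dilation* is a mapping $\lambda I$ with $\lambda>1$. A *shear* is a mapping $x\mapsto x-\eta\langle x,w\rangle e$, where $e,w$ are orthonormal and $\eta>0$.

We associate with $\mathcal C$ the compact set
$$K=\{z\in\mathbb C: a+2b\operatorname{Re}z+c|z|^2\ge0\text{ for every defining triple }(a,b,c)\}.$$
It is symmetric about the real axis and contains $1$. Moreover, $\lambda I\in\mathcal C$ if and only if $1-\lambda\in K$.

**Lemma 1.**

(i) *If $T\in\mathcal C$ and $d\neq0$, there is $z\in K$ such that $\|sr+td\|=|sz+t|\,\|d\|$ for all real $s,t$.*

(ii) *The set $K$ is connected. If it contains two real numbers, it contains the circle having them as the ends of a diameter.*

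**Proof.** For (i), choose $z$ with $\operatorname{Re}z=\langle d,r\rangle/\|d\|^2$ and $|z|=\|r\|/\|d\|$.

For (ii), the map $z\mapsto(\operatorname{Re}z,|z|^2)$ is a homeomorphism of the closed upper half-plane onto the convex set $\{(s,t):t\ge s^2\}$. The conditions defining $K$ are linear in these coordinates, so the image of the upper half of $K$ is convex. The two halves of $K$ meet at $1$. The segment joining the images of two real points corresponds to the semicircle joining those points. $\square$

**Definition 4.** Let $0<\psi<\pi/2$. Two vectors $v,w$ are *$\psi$-close* if
$$2\langle v,w\rangle\ge\cos\psi\,(\|v\|^2+\|w\|^2).$$
Expanding the square shows that this is equivalent to
$$\|(\cos\psi)w-v\|\le\sin\psi\,\|v\|. \tag{2}$$

**Lemma 2.** *If $u,v$ are $\varphi$-close, $v,w$ are $\psi$-close, and $\varphi+\psi<\pi/2$, then $u,w$ are $(\varphi+\psi)$-close.*

**Proof.** Expand $\|(\sin\psi)u+(\sin\varphi)w-\sin(\varphi+\psi)v\|^2\ge0$ and insert the lower bounds for $\langle u,v\rangle$ and $\langle v,w\rangle$. The terms in $\|v\|^2$ cancel. What remains is
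$$2\sin\varphi\sin\psi\,\langle u,w\rangle\ge\sin\varphi\sin\psi\cos(\varphi+\psi)\,(\|u\|^2+\|w\|^2).\qquad\square$$

We use the following classical facts.

**Lemma 3** ([17,18]).

(i) *If $f(w)=aw+b_0+\sum_{j\ge1}b_jw^{-j}$ is univalent in $|w|>1$, then $\sum_{j\ge1} j|b_j|^2\le|a|^2$. Every finite value $\zeta$ omitted by $f$ satisfies $|\zeta-b_0|\le2|a|$.*

(ii) *Let $S\subset\mathbb C$ be compact and connected, with more than one point. Let $\Phi$ map the unbounded component of its complement conformally onto $|w|>1$, with $\Phi(\infty)=\infty$. For every polynomial $p$ of degree at most $N$, we have $|p|\le|\Phi|^N\max_S|p|$ on that component.*

(iii) *In the setting of (ii), let $\Pi_N$ be the polynomial part of $\Phi^N$ at infinity. Then $\Pi_N/\Phi^N\to1$ uniformly on $\{|\Phi|\ge\rho\}$, for each $\rho>1$.*

## 3. Main Results

Fix a quadratic class $\mathcal C$. Put $P_\mu=R+\mu I$ for real $\mu$, and $P_\infty=I$. For a mapping $Y$, write $\Delta Y=Yx-Yy$.

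A *$\psi$-chain of length $n$ to $\mu$* is a sequence $\mu_0=\infty,\mu_1,\dots,\mu_n=\mu$, together with nonzero real numbers $k_1,\dots,k_n$, such that
$$\|k_j\Delta P_{\mu_j}-\Delta P_{\mu_{j-1}}\|\le\sin\psi\,\|\Delta P_{\mu_{j-1}}\| \tag{3}$$
for all $T\in\mathcal C$ and all $x,y$. Set
$$Y_0=I,\qquad Y_j=\frac{k_1\cdots k_j}{\cos^j\psi}\,P_{\mu_j}.$$
By (2), the increments $\Delta Y_{j-1}$ and $\Delta Y_j$ are always $\psi$-close.

Choose $\varphi>0$ and an integer $m$ such that
$$\varphi+\psi<\pi/2,\qquad \sin^m(\varphi+\psi)\le\sin\varphi. \tag{4}$$
The *standard parameters* are $m=2$ and $\sin\varphi=\sin\psi=4/15$. They satisfy (4), since $\sin^22\psi=13376/50625<4/15$.

---

**Algorithm 1** Recursive continuation

1. **Initial.** Take a $\psi$-chain and parameters satisfying (4). Put $\theta=\cos(\varphi+\psi)/\cos\varphi$.
2. **Level 0.** Define $S_0(x,u)=u$.
3. **Level $j\ge1$.** To compute $S_j(x,u)$, repeat $m$ times the update
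$$x\leftarrow S_{j-1}\big(x,\ Y_{j-1}x+\theta(u-Y_jx)\big),$$
and return $x$.

---

The algorithm forms only linear combinations, with coefficients that do not depend on $T$.

**Proposition 1.** *The point $x^+=S_j(x,u)$ is computed with at most $m^j$ evaluations of $T$, and*
$$\|Y_jx^+-u\|\le\sin\varphi\,\|Y_jx-u\|.$$
*In particular, one application of $S_n(\cdot,0)$ multiplies $\|P_\mu x\|$ by at most $\sin\varphi$.*

**Proof.** The current point changes only in the $m^j$ calls at level $0$. One evaluation before each such call is enough.

We prove the estimate by induction. It is trivial for $j=0$. Consider one update at level $j$. Put $e=u-Y_jx$, and let $\Delta$ denote increments over this update. The induction hypothesis gives
$$\|\Delta Y_{j-1}-\theta e\|\le\sin\varphi\,\|\theta e\|.$$
By (2), the vectors $\cos(\varphi+\psi)e$ and $\Delta Y_{j-1}$ are $\varphi$-close. By Lemma 2, the vectors $\cos(\varphi+\psi)e$ and $\Delta Y_j$ are $(\varphi+\psi)$-close. Using (2) again, we obtain
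$$\|e-\Delta Y_j\|\le\sin(\varphi+\psi)\|e\|.$$
The left side is the norm of the new value of $u-Y_jx$. After $m$ updates, (4) gives the claim. $\square$

Chains exist under a weak hypothesis. Suppose that, throughout $\mathcal C$,
$$\|r+\nu d\|\ge\delta\|d\|\qquad\text{for all }\nu\ge\mu, \tag{5}$$
where $\mu\ge0$ and $\delta>0$. Take $\mu_1=\max\{\mu,L/\sin\psi\}$ and $k_1=1/\mu_1$. Then descend to $\mu$ in steps of size at most $\delta\sin\psi$, with $k_j=1$. This is a $\psi$-chain of length at most $2+L/(\delta\sin^2\psi)$.

The next proposition supplies our lower bounds.

**Proposition 2.** *We have*
$$E_N(\mathcal C)\ge E_N^{\rm aff}(\mathcal C)\ge e_N:=\inf\Big\{\max_{z\in K}|zp(z)|:\ p\in\mathbb C[z],\ \deg p\le N,\ p(0)=1\Big\}.$$

**Proof.** The first inequality is clear. Assume $e_N>0$. Every polynomial of degree at most $N$ satisfies $|p(0)|\le e_N^{-1}\max_K|zp(z)|$. By separation in finite dimensions, the functional $p\mapsto e_Np(0)$ lies in the absolutely convex hull of the functionals $p\mapsto zp(z)$, $z\in K$. Thus there are $z_1,\dots,z_l\in K$ and complex numbers $c_i$ with
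$$p(0)=\sum_ic_iz_ip(z_i),\qquad \sum_i|c_i|\le e_N^{-1}.$$
Regard $\mathbb C^l$ as a real Hilbert space. Let $Z=\operatorname{diag}(z_i)$, and let $v$ be the unit vector with entries $(|c_i|/\sum_j|c_j|)^{1/2}$. The Cauchy–Schwarz inequality gives
$$\|Zp(Z)v\|\ge e_N\qquad\text{whenever }\deg p\le N\text{ and }p(0)=1. \tag{6}$$

The vectors $Zv,\dots,Z^{N+1}v$ are linearly independent over $\mathbb R$. Otherwise $Z^kp(Z)v=0$ for some $k\ge1$ and some $p$ as in (6). Since $Z$ is diagonal, this would give $Zp(Z)v=0$. We may therefore choose an orthonormal basis $u_1,\dots,u_{2l}$ with
$$\operatorname{span}(u_1,\dots,u_j)=\operatorname{span}(Zv,\dots,Z^jv)\qquad(j\le N+1).$$

For an isometry $U:\mathbb C^l\to H$, define
$$R_Ux=UZ(U^*x-v)+x-UU^*x.$$
Its linear part is an orthogonal sum of multiplications by elements of $K$. Hence $I-R_U\in\mathcal C$, and $Uv$ is a fixed point of norm one.

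We choose the vectors $f_j=Uu_j$ while the algorithm runs. When it selects its $j$-th point $x_j$, take a unit vector $f_j$ orthogonal to $x_1,\dots,x_j,f_1,\dots,f_{j-1}$. All later $f_i$ will also be orthogonal to $x_j$. Therefore $U^*x_j=\sum_{i<j}\langle x_j,f_i\rangle u_i$, and the answer $R_Ux_j$ is determined by $f_1,\dots,f_j$.

After the output $\hat x$ is selected, choose the remaining orthonormal vectors $f_i$ orthogonal to $x_1,\dots,x_N,\hat x$. Then $U^*\hat x-v=-p(Z)v$ with $p$ as in (6). Hence $\|R_U\hat x\|\ge e_N$. $\square$

We now characterize the extensions of firm nonexpansiveness for which an algorithm exists.

**Theorem 1.** *Let $\mathcal C$ be a quadratic class containing all firmly nonexpansive mappings. The following are equivalent:*

(i) $E_N(\mathcal C)\to0$;

(ii) $E_N^{\rm aff}(\mathcal C)\to0$;

(iii) *$\mathcal C$ contains no dilation and no shear.*

*When these hold, Algorithm 1 attains any prescribed accuracy uniformly over the mappings in Definition 2.*

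**Proof.** Clearly (i) implies (ii).

*(ii) implies (iii).* Suppose that $\lambda I\in\mathcal C$ with $\lambda>1$. By Lemma 1, $K$ contains the circle with diameter $[1-\lambda,1]$, which surrounds $0$. The maximum principle gives $e_N\ge\min\{\lambda-1,1\}$ for all $N$, so (ii) fails.

Suppose instead that $\mathcal C$ contains a shear with parameter $\eta$. Then it contains every mapping with $Rx=\eta(\langle x,w\rangle-1)e$, where $e,w$ are orthonormal. Such a mapping fixes $w$. Fix $e$ and answer every query with $Rx=-\eta e$. Afterwards choose $w$ orthogonal to $e$, to the queries and to the output. The residual at the output is $\eta$, so (ii) fails.

*(iii) implies (i).* Put $W=\{1/z:z\in K\setminus\{0\}\}$. Since $\mathcal C$ contains the firmly nonexpansive mappings, $W$ contains the half-plane $\operatorname{Re}w\ge1$. For $\mu>0$, let $s(\mu)=\operatorname{dist}(-1/\mu,W)$. Lemma 1 gives
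$$s(\mu)\|r\|\le\|d+r/\mu\|. \tag{7}$$

We claim that $s$ is unbounded. Suppose that $s\le s_0$, where $s_0\ge1$. We show that a shear with $\eta=1/s_0$ satisfies every defining inequality.

Given a defining triple, put $q(w)=a|w|^2+2b\operatorname{Re}w+c$. Since $q\ge0$ on $W$, we have $a\ge0$. The set $\{q<0\}$ misses $W$, and it is empty, a left half-plane, or a disk with real center.

- If it is empty, the inequality holds for all vectors $d,r$.
- It cannot be a left half-plane, because $s$ is bounded.
- Suppose it is a disk with center $w_0$ and radius $\sigma$. If $w_0<0$, then $\sigma\le s(-1/w_0)\le s_0$. If $w_0\ge0$, then $\sigma\le1\le s_0$. The inequality reads $\|d-w_0r\|\ge\sigma\|r\|$. For the shear of Definition 3, the component of $d-w_0r$ along the unit vector $w$ has modulus $|\langle d,w\rangle|=s_0\|r\|$. So the inequality holds.

Thus $\mathcal C$ contains a shear. This contradicts (iii) and proves the claim.

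Given $\varepsilon>0$, choose $\mu>0$ with $s(\mu)\ge2/\varepsilon$. As $\mathcal C$ contains no dilation, $K$ has positive distance from $(-\infty,-\mu]$. Hence (5) holds, and there is a chain to $\mu$.

Start from $0$, where $\|P_\mu0\|=\|R0\|\le L$. By Proposition 1, a number of evaluations depending only on $\mathcal C$ and $\varepsilon$ produces $x$ with $\|Rx+\mu x\|\le\mu$. Applying (7) to $x$ and $x^*$ gives
$$s(\mu)\|Rx\|\le\|x+Rx/\mu\|+\|x^*\|\le2.$$
Therefore $\|Rx\|\le\varepsilon$. $\square$

**Example 1.** Let $p\ge1$, and impose $\|r\|\le\|d\|$ and $\|r+\mu d\|\ge\frac12\mu^p\|d\|$ for $0<\mu\le1$. This class contains the firmly nonexpansive mappings and no dilation. For a shear, the least singular value of $R+\mu I$ lies between $\mu^2/(\mu+\eta)$ and $\mu^2/\eta$. Hence $E_N\to0$ exactly when $p<2$.

We turn to linear convergence. Suppose that $K\ne\{1\}$ and $K\cap(-\infty,0]=\emptyset$. Let $\Omega$ be the component of $\infty$ in the complement of $K$ on the Riemann sphere. By Lemma 1 it is simply connected, and it contains $0$. Let $\Phi$ map $\Omega$ conformally onto $|w|>1$, normalized by
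$$\Phi(\infty)=\infty,\qquad \Phi(0)=e^g>1.$$
Thus $g$ is the value at $0$ of the Green's function of $\Omega$ with pole at infinity. By uniqueness, $\Phi$ commutes with complex conjugation.

**Theorem 2.** *Let $\mathcal C$ be a quadratic class containing a nonconstant mapping.*

(i) *If $\lambda I\in\mathcal C$ for some $\lambda\ge1$, then $\gamma(\mathcal C)=\gamma^{\rm aff}(\mathcal C)=0$.*

(ii) *Otherwise, every $T\in\mathcal C$ has a unique fixed point, $\gamma^{\rm aff}(\mathcal C)=g>0$, and*
$$\tfrac12\tanh(g/2)^{8/3}\le\gamma(\mathcal C)\le g. \tag{8}$$
*Repeated application of Algorithm 1 converges in norm from every starting point, at a rate at least the left side of (8).*

The identity $\gamma^{\rm aff}=g$ is the classical linear theory [8], and we include its proof in our model. The new assertion is the left inequality in (8).

**Proof.** (i) The case $\lambda>1$ was treated in the proof of Theorem 1. If $\lambda=1$, then $K$ contains the circle with diameter $[0,1]$. Bernstein's inequality on this circle, applied to the derivative of $zp(z)$ at $0$, gives $e_N\ge1/(2N+2)$. Now apply Proposition 2.

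(ii) *Step 1: a short chain.* Use the standard parameters, and put $F(s)=\Phi^{-1}(1/s)$ for $|s|<1$. Define
$$n=\left\lceil\frac{\log\coth(g/2)}{\log1.3}\right\rceil,\qquad \beta=\coth(g/2)^{1/n},\qquad s_j=\frac{\beta^j-1}{\beta^j+1}.$$
Then $s_0=0$ and $s_n=e^{-g}$. The numbers $\xi_j=F(s_j)$ are real for $j\ge1$, with $\xi_0=\infty$ and $\xi_n=0$. We show that $\mu_j=-\xi_j$, $j\ge1$, defines a chain to $0$.

Fix $j\in\{1,\dots,n\}$. Put $\zeta(z)=(z-\xi_j)/(z-\xi_{j-1})$ if $j\ge2$, and $\zeta(z)=z-\xi_1$ if $j=1$. The function
$$f(w)=\zeta\left(F\left(\frac{1+s_{j-1}w}{w+s_{j-1}}\right)\right)=aw+b_0+\sum_{i\ge1}b_iw^{-i}$$
is univalent in $|w|>1$, has real coefficients, and omits $\zeta(K)$. It vanishes at
$$w'=\frac{1-s_{j-1}s_j}{s_j-s_{j-1}}=\frac{\beta+1}{\beta-1}\ge\frac{23}3.$$
Lemma 3(i) and the Cauchy–Schwarz inequality give
$$|b_0|\ge|a|\Big(w'-\big(w'^2-1\big)^{-1/2}\Big)\ge\frac{15}2|a|.$$
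By the second part of Lemma 3(i),
$$|\zeta(z)/b_0-1|\le\frac{2|a|}{|b_0|}\le\frac4{15}\qquad(z\in K).$$
By Lemma 1(i), this gives (3) with $k_j=1/b_0$.

*Step 2: the nonlinear rate.* Let $x_{k+1}=S_n(x_k,0)$. Proposition 1 gives $\|Rx_k\|\le(4/15)^k\|Rx_0\|$. Since $\|r\|\ge\operatorname{dist}(0,K)\|d\|$, the sequence $(x_k)$ is Cauchy. It converges at the same rate to a fixed point, which is unique.

Since $1.3^8>2^3$, each step costs at most $2^n\le2\coth(g/2)^{8/3}$ evaluations. Therefore
$$\gamma(\mathcal C)\ge2^{-n}\log(15/4)\ge\tfrac12\tanh(g/2)^{8/3}.$$

*Step 3: the affine rate.* Lemma 3(ii) gives $e_N\ge\operatorname{dist}(0,K)e^{-gN}$. By Proposition 2, $\gamma\le\gamma^{\rm aff}\le g$.

For the reverse inequality, write an affine member as $Rx=D(x-x^*)$, and complexify $D$. Each defining inequality becomes
$$a\|v\|^2+2b\operatorname{Re}\langle Dv,v\rangle+c\|Dv\|^2\ge0. \tag{9}$$
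Fix $0<\eta<g$ and put $\Omega_\eta=\{z\in\Omega\cap\mathbb C:|\Phi(z)|\ge e^\eta\}$. There is $c_\eta>0$ such that $\|(zI-D)v\|\ge c_\eta\|v\|$ for all $z\in\Omega_\eta$ and all such $D$.

Indeed, otherwise $\|D_kv_k-z_kv_k\|\to0$ for some members $D_k$, unit vectors $v_k$ and points $z_k\in\Omega_\eta$. The $z_k$ are bounded because $\|D_k\|\le L$. By (9), any cluster point of $(z_k)$ lies in $K$. It also lies in $\Omega_\eta$, which is impossible.

The set $\Omega_\eta$ is connected and unbounded. By the method of continuity, $zI-D$ is invertible throughout it, with inverse bounded by $1/c_\eta$.

For large $N$, put $p_N=\Pi_N/\Pi_N(0)$, which has real coefficients. Cauchy's formula on the curve $|\Phi|=e^\eta$ and Lemma 3(iii) give
$$\|p_N(D)\|\le C_\eta e^{-(g-\eta)N},$$
uniformly in $D$. The point $\hat x=x^*-p_N(D)x^*$ is a known linear combination of $Dx^*,\dots,D^Nx^*$. It can be computed with $N$ evaluations, because $Dx^*=-R0$ and $Dv=Rv-R0$. Hence $\gamma^{\rm aff}\ge g-\eta$. Let $\eta\to0$. $\square$

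We next quantify Theorem 1 for an important borderline class. For $M,L\ge1$, let $\mathcal R(M,L)$ be defined by
$$\|r\|\le L\|d\|,\qquad \|d\|\le M\|d+tr\|\quad\text{for all }t>0. \tag{10}$$
For $M=1$, these are Lipschitz pseudocontractions. Put $\vartheta=\arcsin(1/M)$. Minimizing over $t$ shows that the second condition in (10) is equivalent to
$$\langle d,r\rangle\ge-\cos\vartheta\,\|d\|\|r\|. \tag{11}$$
For $M>1$, it implies no inequality $\langle d,r\rangle\ge-\rho\|r\|^2$, however large $\rho$ is.

**Theorem 3.** *Let $\alpha=\frac2\pi\arcsin(1/M)$. There is a constant $C=C(M,L)$ such that, for all $N\ge1$,*
$$\frac{L}{9M}(N+1)^{-\alpha}\le E_N(\mathcal R(M,L))\le CN^{-3\alpha/5}.$$
*Moreover, for each $\beta<1$ there is $M_\beta>1$ such that $E_N(\mathcal R(M,L))=O(N^{-\beta})$ whenever $M\le M_\beta$.*

**Proof.** *Upper bounds.* Take parameters satisfying (4). Define $\Lambda>0$ by
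$$\tanh(\Lambda/4)=\tan(\vartheta/2)\tan(\psi/2).$$
Equivalently,
$$\tau:=\cosh(\Lambda/2)=\frac{1+\cos\vartheta\cos\psi}{\cos\vartheta+\cos\psi}.$$
Let $\mu>0$ and $\mu'=e^{-\Lambda}\mu$. Put
$$v=\frac{r+\mu d}{\sqrt\mu},\qquad v'=\frac{r+\mu'd}{\sqrt{\mu'}},\qquad S=\frac{\|r\|^2}{\sqrt{\mu\mu'}}+\sqrt{\mu\mu'}\,\|d\|^2.$$
Then $\langle v,v'\rangle=S+2\tau\langle d,r\rangle$ and $\|v\|^2+\|v'\|^2=2\tau S+4\langle d,r\rangle$. By (11), $2\langle d,r\rangle\ge-S\cos\vartheta$. Consequently
$$2\langle v,v'\rangle-\cos\psi\,(\|v\|^2+\|v'\|^2)\ge2S\big[1-\tau\cos\psi-(\tau-\cos\psi)\cos\vartheta\big]=0.$$
So $v,v'$ are $\psi$-close. By (2), the numbers $\mu_j=(L/\sin\psi)e^{-(j-1)\Lambda}$, $j\ge1$, form a chain.

Let $\mu=\mu_n$. Starting from $0$, we reach $\|Rx+\mu x\|\le\mu$ after $O(n)$ applications of $S_n(\cdot,0)$. By (10), $\|x-x^*\|\le2M$, and so $\|Rx\|\le(2M+2)\mu$. The cost is $O(nm^n)$. Hence
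$$E_N=O(N^{-\beta})\qquad\text{for every }\beta<\Lambda/\log m.$$

For the standard parameters, $\tan(\psi/2)\ge2/15$. Thus $\Lambda\ge4\vartheta/15=2\pi\alpha/15$, and $2\pi/(15\log2)>3/5$. This proves the first upper bound.

For the last assertion, take $\psi=\pi/2-2\varphi$ and $m=\lceil\log\sin\varphi/\log\cos\varphi\rceil$. Then (4) holds, and $\log m\sim2\log(1/\varphi)$ as $\varphi\to0$. When $M=1$,
$$\Lambda=2\log\frac{1+\sin\psi}{\cos\psi}\sim2\log(1/\varphi).$$
Fix $\varphi$ so small that $\Lambda/\log m>\beta$. By continuity, this inequality persists for $M$ close to $1$.

*Lower bound.* By (11), $K$ contains $(L/M)K_0$, where
$$K_0=\{z:|z|^2\le\operatorname{Re}z+\cot\vartheta\,|\operatorname{Im}z|\}\subset\{|z|\le M\}.$$
The map $\omega=1-1/z$ sends the complement of $K_0$ onto the sector $|\arg\omega|<\vartheta$. Hence the exterior conformal map of $K_0$ is
$$\Phi_0=\frac{\omega^{1/\alpha}+1}{\omega^{1/\alpha}-1}.$$
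Let $Q(z)=zp(z)$ with $p(0)=1$ and $\deg Q\le l:=N+1$. Consider the circle $|z|=1/(1+(2l)^\alpha)$. At its points outside $K_0$ we have $|\omega|^{1/\alpha}\ge2l$, and therefore
$$|\Phi_0|^l\le\Big(\frac{2l+1}{2l-1}\Big)^l\le3.$$
By Lemma 3(ii), $|Q|\le3\max_{K_0}|Q|$ on the whole circle. Cauchy's estimate gives
$$1=|Q'(0)|\le9l^\alpha\max_{K_0}|Q|.$$
After scaling, $e_N\ge L/(9Ml^\alpha)$. Proposition 2 completes the proof. $\square$

Convergence proofs of Fejér type, including the distance estimates in [1], use only pairs $(x,x^*)$ with $x^*$ a fixed point. Such pairs are not enough here.

**Theorem 4.** *There is a constant $L_0$ with the following property. Let $0<\eta<1$, and let any $N$-step algorithm be given. Then there is a mapping $T$ such that $R$ is $L_0$-Lipschitz, $T$ has a unique fixed point $x^*$, $\|x^*\|=1$, and*
$$\langle Rx,x-x^*\rangle\ge-\eta\|Rx\|\|x-x^*\|,\qquad \|Rx\|\ge\frac\eta2\|x-x^*\|\qquad(x\in H), \tag{12}$$
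*but the output satisfies $\|\hat x-T\hat x\|\ge\eta$.*

An affine mapping satisfying (12) satisfies the same inequalities for all pairs. By Theorem 2, the affine mappings in this family can be solved at a uniform linear rate.

**Proof.** Write $H=H_0\oplus H_1$ with both summands infinite-dimensional. There is a Lipschitz retraction of the closed unit ball of $H_0$ onto its unit sphere [19]. Extend it by the identity to a Lipschitz mapping $U$ of $H_0$. Put $U_s(y)=sU(y/s)$ for $s>0$, and $U_0=I$. Then
$$\|U_sy\|=\max\{\|y\|,s\},\qquad U_sy=y\quad\text{if }\|y\|\ge s.$$
The mapping $U-I$ is Lipschitz and vanishes outside the unit ball. It follows that $(y,s)\mapsto U_sy$ is jointly Lipschitz.

For a unit vector $w\in H_1$ and $x=y+z$ with $y\in H_0$, $z\in H_1$, define
$$t=\langle z,w\rangle,\qquad s=\eta|1-t|,\qquad Rx=U_sy+z-tw.$$
The Lipschitz constant of $R$ is bounded independently of $w$ and $\eta$, and $Rw=0$. Moreover,
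$$\|Rx\|^2\ge\tfrac12(\|y\|^2+s^2)+\|z-tw\|^2\ge\tfrac{\eta^2}2\|x-w\|^2$$
and
$$\langle Rx,x-w\rangle=\langle U_sy,y\rangle+\|z-tw\|^2\ge-s^2.$$
Since $s\le\|Rx\|$ and $s\le\eta\|x-w\|$, we obtain (12) with $x^*=w$.

Answer every query with $Rx=U_\eta y+z$. Afterwards choose $w$ orthogonal to the queries and to the output. All the answers are then correct, and $\|R\hat x\|\ge\eta$. $\square$

## 4. Applications

We first return to the graphs of [1]. A graph $G$ is *right coordinate affine* if $\{y:(x,y)\in E(G)\}$ is affine for each $x$.

**Corollary 1.** *Let $G$ be a graph on $H$ that contains all loops and is symmetric, transitive and right coordinate affine. Let $T$ preserve edges and satisfy the inequalities defining $\mathcal C$ on edges only. Suppose that $T$ has a fixed point $x^*$ with $\|x^*\|\le1$ and $(x^*,0)\in E(G)$. Then the residual bounds proved for Algorithm 1 in Theorems 1–3, started at $0$, hold for $T$ under the corresponding hypotheses on $\mathcal C$.*

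**Proof.** The set $V=\{y:(x^*,y)\in E(G)\}$ is affine and contains $0$, so it is a linear subspace. Edge preservation gives $T(V)\subset V$. Symmetry and transitivity give $V\times V\subset E(G)$. The algorithm stays in $V$, and its analysis uses only pairs of points of $V$. $\square$

Next, consider the forward-backward mapping $T=J_{cA}(I-cB)$, whose fixed points are the zeros of $A+B$. For monotone $B$, faster methods are available when $B$ and the resolvent are evaluated separately [20] or the step size varies [21]. Our main interest is in nonmonotone $B$.

Following the matrix class of Kojima et al. [22], a mapping $B:\mathbb R^l\to\mathbb R^l$ is called a *$P_*(\kappa)$ mapping*, $\kappa\ge0$, if for all $x,y$, with $b=Bx-By$,
$$(1+4\kappa)\sum_{i:\,d_ib_i\ge0}d_ib_i+\sum_{i:\,d_ib_i<0}d_ib_i\ge0.$$
Complementarity problems for such mappings are usually solved by interior-point methods, which use derivatives and linear solves.

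Call $A$ *separable* if it is a product of maximal monotone operators on $\mathbb R$. Examples are the normal cones of boxes and of the nonnegative orthant, and the subdifferential of the $\ell_1$ norm.

**Corollary 2.** *Let $B$ be $L_B$-Lipschitz. Assume either that $A$ is separable and $B$ is a $P_*(\kappa)$ mapping, or that $A$ is maximal monotone, $B$ is monotone and $\kappa=0$. Put $\sigma=\sqrt{1+4\kappa}$. Then, for every $c>0$,*
$$T\in\mathcal R\big(\sigma(1+\sigma cL_B),\ 2+cL_B\big).$$
*Suppose also that $c\le1/(\sigma L_B)$ and that $A+B$ has a zero $x^*$. Then, for $0<\varepsilon<1$, Algorithm 1 started at $x_0$ finds $x$ with $\|x-Tx\|\le\varepsilon\|x_0-x^*\|$ in at most $C_\kappa\varepsilon^{-6\sigma}$ evaluations of $T$. The constant $C_\kappa$ depends only on $\kappa$.*

**Proof.** Since $J_{cA}$ is nonexpansive, $R$ is $(2+cL_B)$-Lipschitz. Fix $x,y$.

In the first case, let $\langle\cdot,\cdot\rangle_*$ be the inner product with weight $\sigma^2$ on the coordinates where $d_ib_i\ge0$, and weight $1$ elsewhere. In the second case, use the original inner product. In both cases,
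$$\|\cdot\|\le\|\cdot\|_*\le\sigma\|\cdot\|,\qquad \langle b,d\rangle_*\ge0.$$
Monotonicity of $A$, used coordinatewise in the first case, gives $\langle r-cb,d-r\rangle_*\ge0$. Hence $\langle r,d+cb\rangle_*\ge0$. For $t>0$, it follows that
$$\|d\|_*^2\le\langle d+tr,d+cb\rangle_*\le(1+\sigma cL_B)\|d+tr\|_*\|d\|_*.$$
This proves (10) with the stated constants.

If $c\le1/(\sigma L_B)$, apply Theorem 3 with $M=2\sigma$ and $L=3$. Then $\alpha\ge1/(\pi\sigma)$, and so $5/(3\alpha)<6\sigma$. $\square$

Finally, our hypotheses can be checked on derivatives.

**Corollary 3.**

(i) *Let $T:\mathbb R^l\to\mathbb R^l$ be $C^1$ with bounded derivative. Suppose that no matrix in the closure of $\{T'(x):x\in\mathbb R^l\}$ has an eigenvalue in $[1,\infty)$. Then $T$ has a unique fixed point, and Algorithm 1 with a suitable chain converges to it linearly from every starting point.*

(ii) *Let $T:H\to H$ be $C^1$, with $\|T'(x)^j\|\le M$ for all $x$ and all $j\ge0$. Then $T\in\mathcal R(M,M+1)$.*

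**Proof.** We use the Hadamard–Lévy theorem [23]. It states that a $C^1$ self-mapping of a Banach space whose derivatives are invertible, with inverses bounded by $k$, is a bijection with $k$-Lipschitz inverse.

In (i), compactness gives a uniform bound on $\|(R'(x)+\nu I)^{-1}\|$ for all $x$ and all $\nu\ge0$. Hence (5) holds with $\mu=0$ and some $\delta\in(0,1]$, and Theorem 2 applies.

In (ii), the Neumann series gives
$$\|(I+tR'(x))^{-1}\|\le\frac1{1+t}\sum_{j\ge0}M\Big(\frac t{1+t}\Big)^j=M.$$
This implies (10). $\square$

Part (i) places no restriction on the spectral radius of $T'(x)$.

## 5. Conclusions

For quadratic classes, the affine members decide whether a deterministic algorithm can converge at a uniform linear rate. For classes containing the firmly nonexpansive mappings, they also decide whether any uniform residual bound is possible. Whenever the answer is positive, one recursion with fixed coefficients suffices. By Theorem 4, this principle can fail when the conditions are imposed only relative to the fixed point.

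The two solvability criteria are exact, but the quantitative exponents are not known to be sharp. We do not know whether $8/3$ in Theorem 2, or $3/5$ in Theorem 3, can be replaced by $1$. Our lower bounds concern deterministic algorithms only. Theorems 1 and 3 bound the residual and do not assert convergence of the iterates.

## References

1. Janngam, K.; Wattanataweekul, R. A new accelerated fixed-point algorithm for classification and convex minimization problems in Hilbert spaces with directed graphs. *Symmetry* **2022**, *14*, 1059.
2. Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **2021**, *15*, 405–418.
3. Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of ICML*, 2022.
4. Ishikawa, S. Fixed points by a new iteration method. *Proc. Am. Math. Soc.* **1974**, *44*, 147–150.
5. Alacaoglu, A.; Kim, D.; Wright, S.J. Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity. In *Proceedings of ICML*, 2024.
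6. Diakonikolas, J. Pushing the complexity boundaries of fixed-point equations: Adaptation to contraction and controlled expansion. arXiv:2506.17698, 2025.
7. Hirsch, M.D.; Papadimitriou, C.H.; Vavasis, S.A. Exponential lower bounds for finding Brouwer fixed points. *J. Complex.* **1989**, *5*, 379–416.
8. Eiermann, M.; Niethammer, W.; Varga, R.S. A study of semiiterative methods for nonsymmetric systems of linear equations. *Numer. Math.* **1985**, *47*, 505–533.
9. Azizian, W.; Scieur, D.; Mitliagkas, I.; Lacoste-Julien, S.; Gidel, G. Accelerating smooth games by manipulating spectral shapes. arXiv:2001.00602, 2020.
10. Shugart, H.; Altschuler, J.M. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052, 2025.
11. Ryu, E.K.; Hannah, R.; Yin, W. Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry. *Math. Program.* **2022**, *194*, 569–619.
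12. Pates, R. The scaled relative graph of a linear operator. arXiv:2106.05650, 2021.
13. Campanato, S. On the condition of nearness between operators. *Ann. Mat. Pura Appl.* **1994**, *167*, 243–256.
14. Gaponenko, Y.L. The parameter-extension method for an equation of the second kind with a Lipschitz-continuous and monotonic operator. *USSR Comput. Math. Math. Phys.* **1986**, *26*, 104–110.
15. Nemirovsky, A.S. Information-based complexity of linear operator equations. *J. Complex.* **1992**, *8*, 153–175.
16. Szegő, G. Über einen Satz von A. Markoff. *Math. Z.* **1925**, *23*, 45–61.
17. Pommerenke, C. *Univalent Functions*; Vandenhoeck & Ruprecht: Göttingen, Germany, 1975.
18. Gaier, D. *Lectures on Complex Approximation*; Birkhäuser: Boston, MA, USA, 1987.
19. Benyamini, Y.; Sternfeld, Y. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proc. Am. Math. Soc.* **1983**, *88*, 439–445.
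20. Diakonikolas, J. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. arXiv:2002.08872, 2020.
21. Cai, Y.; Zheng, W. Last-iterate convergence of anchored gradient descent. arXiv:2604.12235, 2026.
22. Kojima, M.; Megiddo, N.; Noma, T.; Yoshise, A. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*; Lecture Notes in Computer Science 538; Springer: Berlin, Germany, 1991.
23. Plastock, R. Homeomorphisms between Banach spaces. *Trans. Am. Math. Soc.* **1974**, *200*, 169–183.
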